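\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\He}{He}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Separable Matrices and Random Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Zhang decompose a separable matrix by minimizing a random sextic
sum of squares over moment relaxations of increasing order, until a rank
condition holds. We prove that, when the objective is generated from a
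Gaussian matrix, their algorithm needs an order linear in the dimension
even for the identity matrix. For factors of sizes $p\ge q\ge2$ with $p$
large, it passes the order $cp$ without stopping, with probability at least
$1-2e^{-p}$. Hence it must solve semidefinite programs of exponential size.
For $p=q$ the same holds, with probability $1-O(1/p)$, for any separable
matrix that has a fixed fraction of white noise added and is written in
random orthonormal bases. If the monomials are weighted to make the law of
the objective orthogonally invariant, it holds for all such noisy matrices
simultaneously, in any bases. The constant $c>0$ depends only on the
fraction of noise.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $p\ge q\ge2$ are integers, $n:=p$, and
$(x,y)\in\re^p\times\re^q$. We write $\one$ for a vector of ones.

\subsection{Separable matrices}

A real $pq\times pq$ matrix $A$ is {\it separable} if it is a sum of
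Kronecker products of positive semidefinite $p\times p$ and $q\times q$
matrices. Equivalently (cf.~\cite{NZ}),
\begin{equation}\label{eq:rep}
A=\int (xx^T)\otimes(yy^T)\,d\mu
\end{equation}
for a finite measure $\mu$ on the set
\[
K:=\{(x,y):\ x^Tx=y^Ty=1,\ \one^Tx\ge0,\ \one^Ty\ge0\}.
\]
Such a $\mu$ is said to {\it represent} $A$. We scale $A$ to have trace one,
so that $\mu$ is a probability measure. The matrix
\[
\bar I:=I_{pq}/(pq)
\]
is called {\it white noise}. It is represented by the uniform measure on the
pairs $(e_i,e_j)$ of coordinate vectors.

\subsection{The semidefinite algorithm}

Algorithm~4.2 of Nie and Zhang \cite{NZ} looks for a representing measure in
the following way. Let $v=v(x,y)$ be the vector of all monomials of degree at
most $3$. Its length is $N:=\binom{p+q+3}{3}$. Draw a random $N\times N$ matrix
$G$ and put
\begin{equation}\label{eq:R}
R:=\|Gv\|^2 .
\end{equation}
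For $k=3,4,\ldots$, minimize $R$ over the moment relaxation of order $k$ of the
set of representing measures. Stop when the minimizer found has a flat
truncation. The details are recalled in \S\ref{ssc:relax}. The random objective
comes from Nie's work on truncated moment problems \cite{Nie}, and it has also
been used for complex quantum states \cite{LN}.

The law of $G$ is not specified in \cite{NZ}. In this paper its entries are
independent standard Gaussians. We allow two choices of $v$:
\begin{itemize}
\item the {\it plain} vector, with entries $z^\alpha$, where $z=(x,y)$ and
$|\alpha|\le3$;
\item the {\it weighted} vector, with entries
$(|\alpha|!/\alpha!)^{1/2}z^\alpha$.
\end{itemize}
The first is the one in \cite{NZ}. The second makes the law of $R$ invariant
under orthogonal changes of coordinates.

It is proved in \cite[Theorems~4.4 and 4.5]{NZ} that the algorithm converges
asymptotically for generic $R$, and that it stops under additional conditions.
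No bound on the order is given. All the reported examples have $p,q\le4$ and
are solved within a few minutes.

\subsection{Contributions}

We show that these results cannot be strengthened to a sublinear bound on the
order, even with high probability and deep inside the separable cone. Let
\[
A=\eps\bar I+(1-\eps)A_0,\qquad n^{-1/2}\le\eps\le1,
\]
where $A_0$ is separable of trace one and $n$ is large. With high probability,
the algorithm does not stop at any order
\[
k\le c\,\eps n/\log(2/\eps),
\]
where $c>0$ is an absolute constant, in each of the following cases
(cf.~Theorem~\ref{thm:main} and Corollary~\ref{cor:main}):
\begin{itemize}
\item $A=\bar I$, with either vector $v$;
\item $p=q$, the vector $v$ is plain, and an arbitrary $A_0$ is written in
random orthonormal bases;
\item the vector $v$ is weighted, and $A_0$ is arbitrary.
\end{itemize}
The moment matrix of order $k\le n$ has $\binom{p+q+k}{k}\ge2^k$ rows. So for
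fixed $\eps$ the algorithm takes exponential time on these inputs. For $\bar I$
the delay is caused entirely by the objective, since a well chosen one stops
the algorithm at $k=3$ (cf.~Example~\ref{ex:good}).

Earlier work on this kind of algorithm gives conditions for finite convergence
\cite{Nie,HNY}; see also \cite{HMS} for optimization over products of spheres.
The lower bounds in \cite{HNW,Faw} concern how well semidefinite programs
describe the separable cone, and so the detection of entangled matrices. They
do not apply to the decomposition of a matrix like $\bar I$. We know of no
earlier lower bound that grows with the dimension for that task.

The proof finds a Gaussian tensor of order six inside $R$, and builds a
feasible point that correlates with it better than any measure does. The
feasible point comes from the pseudo-calibration method of Barak et al.\
\cite{BHK}. For dense random tensors, this method gives sum of squares lower
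bounds in \cite{HKP,PR}. The theorem of Potechin and Rajendran reaches degree
$n^{\delta}$ for a small $\delta>0$, and it satisfies the norm constraint only
approximately \cite[Theorem~1.3, Remark~1.7]{PR}. Linear degree is classical
for sparse parity equations \cite{Gri,Sch}, but our tensor is dense. We need
linear degree and exact constraints, so we prove the required positivity
directly, by following the negative part of the moment matrix along the heat
flow. The second moment calculations are those of the low-degree method
\cite{KWB}. Differentiating trace functions along a Gaussian path is a standard
device for random matrices (see, e.g., \cite{BBvH}).

Section~\ref{sc:pre} recalls the relaxations and estimates the objective.
Section~\ref{sc:cube} constructs a positive functional on the hypercube.
Section~\ref{sc:main} proves the lower bounds. Section~\ref{sc:ex} contains an
example and some remarks.

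\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
The letters $c,C$ denote positive absolute constants, which may change from
line to line. Constants with subscripts are absolute and fixed. The norm
$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the
Frobenius norm. For a vector $x$, let $\|x\|_4^4:=\sum_ix_i^4$. For a number
$a$, let $a_+:=\max(a,0)$. For a symmetric matrix $Z$, its negative part
$Z_-\succeq0$ is obtained by replacing each eigenvalue $a$ by $(-a)_+$. The
bi-sphere $x^Tx=y^Ty=1$ is denoted by $\mathbb S$. Note that
$n^3/6\le N\le Cn^3$.

\subsection{Moment relaxations}\label{ssc:relax}

We identify a moment vector with a linear functional. For a separable $A$ of
trace one and $k\ge3$, let $\mathcal F_k(A)$ be the set of linear functionals
$L$ on $\re[x,y]_{2k}$, the polynomials of degree at most $2k$, such that
\begin{equation}\label{eq:feas}
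\left\{\begin{array}{ll}
L\big((xx^T)\otimes(yy^T)\big)=A,&\\
L\big((x^Tx-1)f\big)=L\big((y^Ty-1)f\big)=0&(\deg f\le2k-2),\\
L(f^2)\ge0&(\deg f\le k),\\
L\big((\one^Tx)f^2\big)\ge0,\quad L\big((\one^Ty)f^2\big)\ge0&(\deg f\le k-1).
\end{array}\right.
\end{equation}
These conditions give $L(1)=\tr A=1$. Define
\[
\vartheta_k(A):=\min_{L\in\mathcal F_k(A)}L(R),\qquad
\vartheta(A):=\min_{\mu\text{ represents }A}\int R\,d\mu .
\]
Then $\vartheta_k(A)\le\vartheta_{k+1}(A)\le\vartheta(A)$.

Let $M_t(L)$ be the matrix of the form $f\mapsto L(f^2)$ on $\re[x,y]_t$, in
the monomial basis. The algorithm stops at order $k$ if the minimizer $L$ that
it finds satisfies
\begin{equation}\label{eq:flat}
\rank M_{t-1}(L)=\rank M_t(L)\quad\text{for some }2\le t\le k .
\end{equation}
In that case, by the theorem of Curto and Fialkow \cite{CF}, the restriction of
$L$ to $\re[x,y]_{2t}$ is given by a measure on $K$.

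\begin{lemma}\label{lm:stop}
Let $p\ge4$, and let $A$ be separable and positive definite. If a minimizer of
order $k$ satisfies \eqref{eq:flat}, then $\vartheta_k(A)=\vartheta(A)$.
\end{lemma}
\begin{proof}
The matrix $A$ is a principal submatrix of $M_2(L)$. So
\[
\rank M_2(L)\ge pq>p+q+1\ge\rank M_1(L),
\]
and $t\ge3$ in \eqref{eq:flat}. Since $\deg R\le6$, it follows that
$L(R)=\int R\,d\mu$ for a measure $\mu$ that represents $A$.
\end{proof}

\subsection{Gaussian inequalities}

We use the following standard facts.
\begin{itemize}
\item[(G1)] If $F$ is an $a$-Lipschitz function of a standard Gaussian vector,
then $\operatorname{Var}F\le a^2$, and each of the events
$\pm(F-\E F)\ge s$ has probability at most $e^{-s^2/2a^2}$
\cite[Theorems~3.20 and 5.6]{BLM}.
\item[(G2)] For a bounded set $T\subseteq\re^N$ and a standard Gaussian vector
$g$,
\[
\E\sup_{w\in T}\big|\,\|Gw\|-\sqrt N\|w\|\,\big|\le C\,\E\sup_{w\in T}|g^Tw|
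\]
\cite[Theorem~9.1.1]{Ver}.
\item[(G3)] For $d\le N$, the smallest singular value of an $N\times d$
standard Gaussian matrix has mean at least $\sqrt N-\sqrt d$
\cite[Theorem~II.13]{DS}.
\end{itemize}
We also use Khintchine's inequality:
$(\E|\sum_i a_i\sigma_i|^j)^{1/j}\le\sqrt j\,\|a\|$ for $j\ge1$ and independent
uniform signs $\sigma_i$.

\subsection{Properties of the objective}

The mean of $R$ is $N\|v\|^2$. For the weighted vector,
$\|v\|^2=\sum_{j=0}^3(x^Tx+y^Ty)^j$, which equals $15$ on $\mathbb S$. For the
plain vector, Newton's identities give
\begin{equation}\label{eq:plain}
\|v\|^2=\frac{19}3+\frac32\sum_iz_i^4+\frac13\sum_iz_i^6
\qquad\text{on }\mathbb S .
\end{equation}
The weighted $\|v\|^2$ minus the plain one is a sum of squares. So, in both
cases,
\begin{equation}\label{eq:15}
L(\|v\|^2)\le15\qquad\text{for all }L\in\mathcal F_k(A).
\end{equation}
Let $\kappa\in[1,15]$ be the minimum of $\|v\|^2$ on $\mathbb S$. It is attained
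when all $x_i^2=1/p$ and all $y_j^2=1/q$. Define the {\it excess} of a separable
matrix $A_0$ of trace one as
\[
e(A_0):=\min_{\mu\text{ represents }A_0}\int(\|v\|^2-\kappa)\,d\mu .
\]
For the weighted vector the excess is always zero. For the plain vector it is
small when $A_0$ has a decomposition whose vectors are spread over the
coordinates. Finally, let
\[
\Delta:=R-N\|v\|^2,\qquad\omega:=\max_{\mathbb S}|\Delta| .
\]

\begin{lemma}\label{lm:omega}
There is a constant $C_0$ such that $\|\omega\|_{L^2}\le C_0N/n$ and
$\Prob(\omega>C_0N/n)\le e^{-n}$.
\end{lemma}
\begin{proof}
For $z,z'\in\mathbb S$, we have
\[
\|v(z)-v(z')\|^2\le\sum_{j=1}^3\|z^{\otimes j}-z'^{\otimes j}\|^2
\le45\|z-z'\|^2 .
\]
The Sudakov--Fernique inequality then gives
$\E\max_{\mathbb S}|g^Tv|\le C\sqrt n$. By (G2), the variable
$\beta:=\max_{\mathbb S}\big|\,\|Gv\|-\sqrt N\|v\|\,\big|$ has mean at most
$C\sqrt n$. It is $\sqrt{15}$-Lipschitz in $G$. By (G1),
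$\|\beta\|_{L^4}\le C\sqrt n$ and $\Prob(\beta>C\sqrt n)\le e^{-n}$. Now use
$\omega\le\beta(2\sqrt{15N}+\beta)$ and $n\le\sqrt{Nn}\le\sqrt6\,N/n$.
\end{proof}

\section{A positive functional on the hypercube}\label{sc:cube}
\setcounter{equation}{0}

This section does not involve separable matrices. It constructs a signed
density on the hypercube that correlates strongly with a Gaussian tensor and is
nonnegative against squares of degree up to a multiple of the dimension.

\subsection{The construction}

Let $\xi=(\xi^1,\ldots,\xi^6)\in\{\pm1\}^{6m}$ consist of six blocks of length
$m$. Write $\av{\cdot}$ for the uniform average over $\xi$, or over a pair
$(\xi,\xi')$. Consider the unit vector
\[
\chi(\xi):=m^{-3}\,\xi^1\otimes\cdots\otimes\xi^6\in\re^{m^6}.
\]
Its entries $\chi_S$ are indexed by the sets $S$ that contain one coordinate
from each block. We have
\[
\varrho(\xi,\xi'):=\chi(\xi)^T\chi(\xi')=\prod_{b=1}^6\varrho_b,\qquad
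\varrho_b:=\frac{(\xi^b)^T\xi'^b}{m}.
\]
Let $\Gamma\in\re^{m^6}$ be standard Gaussian, and let
$h(\xi):=\Gamma^T\chi(\xi)$. For an integer $J$, put
\begin{equation}\label{eq:ell}
c_0:=10^{-11},\qquad\lambda^2:=\frac{c_0m^3}{J^2},\qquad
\ell(\xi):=\sum_{j=0}^J\frac{\lambda^j}{j!}\He_j(h(\xi)).
\end{equation}
Here $\He_j$ is the monic Hermite polynomial for the standard Gaussian weight.
It satisfies
\begin{equation}\label{eq:orth}
\E\,\He_i(h(\xi))\He_j(h(\xi'))=\delta_{ij}\,j!\,\varrho^j .
\end{equation}

\begin{prop}\label{pr:cube}
Let $m$ be larger than an absolute constant, and let $J,k$ be positive integers
with
\begin{equation}\label{eq:Jk}
m^{1/4}\le J\le m,\qquad k\log(1000m/J)\le J .
\end{equation}
Then there is a function $\nu=\nu(\Gamma)\ge0$ with $\E\nu^2\le1$ such that:
\begin{itemize}
\item[(i)] $\av{(\ell+\nu)f^2}\ge0$ for every $\Gamma$ and every polynomial
$f(\xi)$ of degree at most $k$;
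\item[(ii)] the variable $s:=1+\|\av{(\ell+\nu)\xi\xi^T}\|$ satisfies
$\|s\|_{L^2}\le5$.
\end{itemize}
\end{prop}

\subsection{Two lemmas}

For $t\ge0$ and $B\in\re^{m^6}$, define
\[
f_j(t,B;\xi):=\frac{t^{j/2}}{j!}\He_j\Big(\frac{B^T\chi(\xi)}{\sqrt t}\Big),
\qquad \ell_t:=\sum_{j=0}^Jf_j .
\]
These are polynomials in $(t,B)$. Write $\partial_S:=\partial/\partial B_S$.
Since $\|\chi\|=1$,
\begin{equation}\label{eq:heat}
\Big(\partial_t+\frac12\sum_S\partial_S^2\Big)\ell_t=0,\qquad
\partial_S\ell_t=(\ell_t-f_J)\chi_S .
\end{equation}
In all expectations we take $B=\sqrt t\,\Gamma$. Then $\ell_0=1$ and
$\ell_{\lambda^2}=\ell$.

Functions of $\xi$ act on $L^2(\{\pm1\}^{6m})$ by multiplication. The
multilinear monomials $\xi^U$ form an orthonormal basis of this space. For
$0<\rho<1$, define the operator $W_\rho\xi^U:=\rho^{|U|}\xi^U$. We fix
\[
r:=\Big(\frac J{1000m}\Big)^{1/4},\qquad W:=W_r .
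\]

\begin{lemma}\label{lm:second}
If $1\le J\le m$ and $0\le t\le\lambda^2$, then
\[
\E\|W_{2r}\ell_tW_{2r}\|_F^2\le e^{J/5},\qquad
\sum_S\E\|Wf_J\chi_SW\|_F^2\le4^{-J}e^{J/5}.
\]
\end{lemma}
\begin{proof}
Let $\rho\le2r$ and $\eta_i:=\xi_i\xi_i'$. The operator $W_\rho^2$ has the
kernel $K_\rho:=\prod_i(1+\rho^2\eta_i)$. So, for every function $f$,
\begin{equation}\label{eq:HS}
\|W_\rho fW_\rho\|_F^2=\av{f(\xi)f(\xi')K_\rho^2}.
\end{equation}
We have $K_\rho^2=(1+\rho^4)^{6m}\prod_i(1+\gamma\eta_i)$, where
$\gamma=2\rho^2/(1+\rho^4)$. The last product is the density of independent
signs $\eta_i$ with mean $\gamma$. Under this law the $\varrho_b$ are
independent. Symmetrization and Khintchine's inequality show that the $L^j$
norm of each $\varrho_b$ is at most $\gamma+2\sqrt{j/m}$. For $1\le j\le J$ this
is at most $3\sqrt{J/m}$. Also $(1+\rho^4)^{6m}\le e^{96mr^4}\le e^{J/10}$.
Hence, for $0\le j\le J$,
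\begin{equation}\label{eq:moment}
\frac{t^j}{j!}\av{|\varrho|^jK_\rho^2}\le e^{J/10}\,\frac{(729c_0J)^j}{j!}.
\end{equation}
By \eqref{eq:orth} and \eqref{eq:HS}, the first quantity in the lemma equals
$\sum_{j\le J}(t^j/j!)\av{\varrho^jK_{2r}^2}$. It is at most
$e^{J/10+729c_0J}\le e^{J/5}$. The second quantity equals
$(t^J/J!)\av{\varrho^{J+1}K_r^2}$. Since $|\varrho|\le1$, it is at most
$e^{J/10}(729ec_0)^J\le4^{-J}e^{J/5}$.
\end{proof}

\begin{lemma}\label{lm:neg}
Let $Z(t,B)$ be a symmetric matrix whose entries are polynomials annihilated by
$\partial_t+\frac12\sum_S\partial_S^2$. Assume $Z(0,0)\succeq0$. Let $P=P(t,B)$
be the orthogonal projection onto the span of the eigenvectors of $Z$ with
negative eigenvalues. Then, for $T\ge0$,
\[
\E\|Z(T,\sqrt T\,\Gamma)_-\|_F^2
\le2\int_0^T\sum_S\E\|P\,\partial_SZ\|_F^2\,dt .
\]
\end{lemma}
\begin{proof}
Let $\psi$ be a smooth function that vanishes on $[0,\infty)$ and satisfies
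$0\le\psi''\le2$. Put $F(Z):=\tr\psi(Z)$. Work in an orthonormal eigenbasis of
$Z$, with eigenvalues $a_i$. For a symmetric matrix $X$, the Daleckii--Krein
formula \cite[\S V.3]{Bha}, applied to $\psi'$, gives
\[
F''(Z)[X,X]=\sum_{i,j}\frac{\psi'(a_i)-\psi'(a_j)}{a_i-a_j}X_{ij}^2 ,
\]
where the quotient means $\psi''(a_i)$ if $a_i=a_j$. The quotient is at most
$2$, and it is zero if $a_i,a_j\ge0$. Thus $F''(Z)[X,X]\le4\|PX\|_F^2$.

The function $F\circ Z$ is twice continuously differentiable, and it and these
derivatives have polynomial growth. So
\begin{align*}
\frac d{dt}\E F(Z)
&=\E\Big(\partial_t+\frac12\sum_S\partial_S^2\Big)(F\circ Z)\\
&=\frac12\sum_S\E F''(Z)[\partial_SZ,\partial_SZ]
\le2\sum_S\E\|P\,\partial_SZ\|_F^2 .
\end{align*}
Integrate from $t=0$, where $F(Z)=0$. Then let $\psi(a)$ increase to
$(-a)_+^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:cube}}

(i) We apply Lemma~\ref{lm:neg} to $Z:=W\ell_tW$, which equals $W^2\succeq0$ at
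the origin. The point of the proof is that the derivatives of $Z$ are right
multiples of $Z$, up to a truncation error. Indeed, \eqref{eq:heat} gives
\[
\partial_SZ=ZY_S-Wf_J\chi_SW,\qquad Y_S:=W^{-1}\chi_SW .
\]
Since $PZ=-Z_-$, we get
\begin{equation}\label{eq:key}
\sum_S\|P\,\partial_SZ\|_F^2
\le2\tr(Z_-^2Q)+2\sum_S\|Wf_J\chi_SW\|_F^2,
\end{equation}
where $Q:=\sum_SY_SY_S^T$.

The operator $Q$ is diagonal in the basis $\xi^U$. Suppose $U$ has $u_b$
elements in block $b$, and let $\triangle$ denote symmetric difference. The
eigenvalue on $\xi^U$ is
\[
m^{-6}\sum_Sr^{2|U\triangle S|-2|U|}
=\prod_{b=1}^6\Big(r^2\Big(1-\frac{u_b}m\Big)+r^{-2}\frac{u_b}m\Big).
\]
It is always at most $r^{-12}$. If $|U|\le J$, it is at most
\[
\sigma:=(1001r^2)^6\le2\cdot10^9(J/m)^3 .
\]
Let $\Pi$ be the projection onto the span of the $\xi^U$ with $|U|>J$. Then
$Q\preceq\sigma I+r^{-12}\Pi$. Since $Z_-^2\preceq Z^2$,
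\[
\tr(Z_-^2Q)\le\sigma\|Z_-\|_F^2+r^{-12}\|Z\Pi\|_F^2 .
\]
A comparison of entries in the basis $\xi^U$ shows that
$\|Z\Pi\|_F^2\le4^{-J}\|W_{2r}\ell_tW_{2r}\|_F^2$.

Let $\phi(t):=\E\|Z_-\|_F^2$. Lemmas~\ref{lm:second} and \ref{lm:neg}, together
with \eqref{eq:key}, imply that
\[
\phi(T)\le\int_0^T\big(4\sigma\phi(t)+8r^{-12}4^{-J}e^{J/5}\big)\,dt
\qquad(0\le T\le\lambda^2).
\]
We have $4\sigma\lambda^2\le J/10$ and $\lambda^2r^{-12}\le m^6$. By Gronwall's
inequality,
\[
\phi(\lambda^2)\le8m^6\,4^{-J}e^{3J/10}\le e^{-J}.
\]
The last step holds for large $m$, because $\log4>1.38$ and $J\ge m^{1/4}$.

Now take $t=\lambda^2$ and $\nu:=r^{-2k}\|Z_-\|_F$. By \eqref{eq:Jk},
\[
\E\nu^2\le(1000m/J)^ke^{-J}\le1 .
\]
If $\deg f\le k$, then $f=Wg$ for a function $g$ with
$\av{g^2}\le r^{-2k}\av{f^2}$. Hence
\[
\av{\ell f^2}=\av{g\cdot Zg}\ge-\|Z_-\|\av{g^2}\ge-\nu\av{f^2}.
\]

\smallskip
(ii) By \eqref{eq:orth}, for every function $f$,
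\[
\E\av{\ell f}^2=\sum_{j=0}^J\frac{\lambda^{2j}}{j!}\av{\varrho^jf(\xi)f(\xi')}.
\]
Khintchine's inequality gives $\av{\varrho^{2j}}^{1/2}\le(2j/m)^{3j}$. So, for
$1\le j\le J$,
\[
\frac{\lambda^{2j}}{j!}\av{\varrho^{2j}}^{1/2}\le b_j:=(8ec_0)^j(j/J)^{2j}.
\]
Taking $f=1$, we get $\E\av{\ell}^2\le1+\sum_jb_j\le2$.

Let $O$ be the off-diagonal part of $\av{\ell\xi\xi^T}$, and let
$\Theta:=\sum_{i\ne i'}\eta_i\eta_{i'}$, where $\eta_i=\xi_i\xi_i'$. Then
$\av{\Theta}=\av{\varrho\Theta}=0$ and $\av{\Theta^2}\le72m^2$. By the
Cauchy--Schwarz inequality and $J^4\ge m$,
\[
\E\|O\|_F^2=\sum_{j=2}^J\frac{\lambda^{2j}}{j!}\av{\varrho^j\Theta}
\le9m\sum_{j=2}^Jb_j\le\frac{9m}{J^4}\sum_{j\ge2}j^4(8ec_0)^j\le1 .
\]
Since $s\le1+|\av{\ell}|+\nu+\|O\|_F$, we conclude that
$\|s\|_{L^2}\le3+\sqrt2<5$. \qed

\section{Lower bounds for the relaxation order}\label{sc:main}
\setcounter{equation}{0}

By Lemma~\ref{lm:omega}, every probability measure on $K$ gives $R$ a mean of
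at least $N\kappa-C_0N/n$, with high probability. We first show that the
relaxations for $\bar I$ go far below this value. Then we pass to other
matrices by convexity. In this section $v$ is either of the two vectors, and
$m:=\lfloor n/12\rfloor$.

\subsection{The identity matrix}

\begin{prop}\label{pr:id}
There are constants $c_1,c_2>0$ with the following property. Let $n$ be larger
than an absolute constant. Let $J\le c_2n$ and $k\ge3$ satisfy \eqref{eq:Jk}.
Then, with probability at least $1-e^{-n}$,
\[
\vartheta_k(\bar I)\le N\kappa-c_1N/J .
\]
\end{prop}

\begin{proof}
Write $u:=\vartheta_k(\bar I)$.

\smallskip\noindent
{\it Step 1: a Gaussian tensor inside $R$.}
For $\xi\in\{\pm1\}^{6m}$, define $x(\xi)\in\re^n$ by
\[
x_{2i-1}=-x_{2i}=\xi_i/\sqrt{12m}\quad(1\le i\le6m),\qquad x_i=0\quad(i>12m).
\]
Then $\|x(\xi)\|=1$ and $\one^Tx(\xi)=0$. Let $\mathcal I_1$ be the set of the
$m^3$ monomials $x_{2a-1}x_{2b-1}x_{2c-1}$ with $a,b,c$ in the blocks $1,2,3$,
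respectively. Define $\mathcal I_2$ in the same way from the blocks $4,5,6$. At
a point $(x(\xi),y)$, the corresponding subvectors of $v$ are $\theta w_1$ and
$\theta w_2$, where
\[
w_1:=m^{-3/2}\xi^1\otimes\xi^2\otimes\xi^3,\qquad
w_2:=m^{-3/2}\xi^4\otimes\xi^5\otimes\xi^6
\]
are unit vectors. Here $\theta^2=12^{-3}$ for the plain vector, and
$\theta^2=6\cdot12^{-3}$ for the weighted one.

Let $G_1,G_2$ be the submatrices of $G$ with columns in
$\mathcal I_1,\mathcal I_2$. Let $G_1=VT$ be the polar decomposition, with
$V^TV=I$ and $T=(G_1^TG_1)^{1/2}$. Put $\Gamma:=-V^TG_2$. Given $G_1$, this is
a standard Gaussian $m^3\times m^3$ matrix, independent of $(I-VV^T)G_2$. In
particular, it is independent of $G_1$. We use it as the vector $\Gamma$ of
\S\ref{sc:cube}, so that $h(\xi)=w_1^T\Gamma w_2$.

By orthogonal invariance, $\E T=\tau I$ for a scalar $\tau$. By (G3) and
$N\ge288m^3$,
\[
\tau\ge\sqrt N-m^{3/2}\ge\sqrt N/2\ge\lambda .
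\]
Moreover,
\[
\E[G_1^TG_2\mid\Gamma]=-\tau\Gamma,\qquad
\E[G_2^TG_2\mid\Gamma]=\Gamma^T\Gamma+(N-m^3)I .
\]
Apart from the transpose of the first block, all other entries of
$\E[G^TG\mid\Gamma]$ agree with those of $NI$. Therefore
\[
\E[\Delta(x(\xi),y)\mid\Gamma]
=-2\tau\theta^2h(\xi)+\theta^2\big(\|\Gamma w_2\|^2-m^3\big).
\]
The last bracket is $\He_2(h(\xi))$ plus a centered variable independent of
$h(\xi)$. Since $J\ge2$ and $\lambda\ge c\sqrt N/J$, \eqref{eq:ell} gives
\begin{equation}\label{eq:signal}
\E\big[\ell(\xi)\Delta(x(\xi),y)\big]=-2\tau\theta^2\lambda+\theta^2\lambda^2
\le-\tau\theta^2\lambda\le-cN/J .
\end{equation}

\smallskip\noindent
{\it Step 2: a feasible point.}
Take $y$ uniform in $\{\pm q^{-1/2}\}^q$, and replace it by $-y$ if
$\one^Ty<0$. Call the resulting law $\pi$. It satisfies $\int yy^Td\pi=I/q$.
For a polynomial $f(x,y)$, let $\bar f(\xi):=\int f(x(\xi),y)\,d\pi$. With
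$\nu$ and $s$ as in Proposition~\ref{pr:cube}, define
\[
\Lambda(f):=\av{(\ell+\nu)\bar f}.
\]
This functional satisfies the last three lines of \eqref{eq:feas}. The
equations and the condition for $\one^Tx$ hold because the polynomials involved
vanish at all the points used. The other two conditions follow from
Proposition~\ref{pr:cube}(i), applied for each fixed $y$.

It remains to correct the first line of \eqref{eq:feas}. The map
$\xi\mapsto x(\xi)$ is $(6m)^{-1/2}$ times a linear isometry. So
$0\preceq\Lambda(xx^T)\preceq(s/6m)I$. Put
\[
\alpha:=\frac{3m}{ns},\qquad Y:=\frac In-\alpha\Lambda(xx^T).
\]
Then $I/2n\preceq Y\preceq I/n$. Also $1/\alpha\le5s$ for large $n$.

Write $Y=\sum_id_ig_ig_i^T$ with orthonormal vectors $g_i$. Take
$x=\sum_i\pm(d_i/\tr Y)^{1/2}g_i$ with independent uniform signs, and replace it
by $-x$ if $\one^Tx<0$. The resulting law $\mu_Y$ is supported on the unit
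sphere, and
\[
\int xx^Td\mu_Y=\frac Y{\tr Y},\qquad
\int\|x\|_4^4\,d\mu_Y\le3\sum_i\Big(\frac{Y_{ii}}{\tr Y}\Big)^2\le\frac{12}n .
\]
Hence the functional
\[
L(f):=\alpha\Lambda(f)+(\tr Y)\iint f\,d\mu_Y\,d\pi
\]
belongs to $\mathcal F_k(\bar I)$, for every $G$. Its two parts have nonnegative
masses that add up to one.

On the support of $\pi$, \eqref{eq:plain} gives
$\|v\|^2-\kappa\le\frac{11}6\|x\|_4^4$. This is trivially true for the weighted
vector too. At the points $(x(\xi),y)$, the function $\|v\|^2$ is constant, and
$\|x\|_4^4=1/(12m)\le2/n$. Thus $L(\|v\|^2)\le\kappa+22/n$, and
\[
u\le L(R)\le N\kappa+22N/n+\omega+\alpha\Lambda(\Delta).
\]
Since $\av{\ell\bar\Delta}\ge\Lambda(\Delta)-\nu\omega$, it follows that
\[
-\av{\ell\bar\Delta}\le\nu\omega+5s\big((N\kappa-u)_++22N/n+\omega\big).
\]
Take expectations. By \eqref{eq:signal}, the Cauchy--Schwarz inequality,
Proposition~\ref{pr:cube} and Lemma~\ref{lm:omega},
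\begin{equation}\label{eq:L2}
\|(N\kappa-u)_+\|_{L^2}\ge cN/J-CN/n .
\end{equation}

\smallskip\noindent
{\it Step 3: concentration.}
The set $\mathcal F_k(\bar I)$ does not depend on $G$, and
\[
\sqrt u=\min_{L\in\mathcal F_k(\bar I)}\big\|G\,L(vv^T)^{1/2}\big\|_F .
\]
By \eqref{eq:15}, the variable $X:=\sqrt{N\kappa}-\sqrt u$ is
$\sqrt{15}$-Lipschitz in $G$. We have $(N\kappa-u)_+\le2\sqrt{N\kappa}\,X_+$.
By (G1), $\|X_+\|_{L^2}\le(\E X)_++\sqrt{15}$. So \eqref{eq:L2} implies
\[
(\E X)_+\ge c\sqrt N/J-C\sqrt N/n .
\]
By (G1) again, $X\ge\E X-\sqrt{30n}$ with probability at least $1-e^{-n}$.
Recall that $\sqrt n\le\sqrt6\,\sqrt N/n$. If $c_2$ is small enough, then
$\E X>0$, and on this event $X\ge c_1\sqrt N/J$ for a constant $c_1>0$. Finally,
\[
N\kappa-u=X\big(\sqrt{N\kappa}+\sqrt u\big)\ge\sqrt N\,X\ge c_1N/J .
\qedhere
\]
\end{proof}

\subsection{Matrices with white noise}

\begin{theorem}\label{thm:main}
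There are absolute constants $c_*>0$ and $n_0$ with the following property. Let
$n=p\ge q\ge2$, $n\ge n_0$ and $n^{-1/2}\le\eps\le1$. Let $R$ be as in
\eqref{eq:R}, with $G$ standard Gaussian and $v$ plain or weighted. With
probability at least $1-2e^{-n}$, the following statements hold simultaneously
for all matrices
\[
A=\eps\bar I+(1-\eps)A_0,\qquad
A_0\text{ separable},\quad\tr A_0=1,\quad e(A_0)\le15/n,
\]
and all orders $3\le k\le c_*\eps n/\log(2/\eps)$:
\begin{itemize}
\item[(i)] $\vartheta_k(A)\le\vartheta(A)-N/n$;
\item[(ii)] no minimizer of the relaxation of order $k$ satisfies
\eqref{eq:flat}, so Algorithm~4.2 of \cite{NZ} does not stop at order $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a constant $0<c_3\le\min(c_2,1/20)$ such that $c_1/c_3\ge16+2C_0$. Put
\[
J:=\lfloor c_3\eps n\rfloor,\qquad k_0:=\lfloor J/\log(1000m/J)\rfloor .
\]
For large $n$, we have $J\ge c_3\eps n/2\ge m^{1/4}$ and $J\le m$. Also
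$1000m/J\le200/(c_3\eps)$. Hence $k_0\ge3$ and
$k_0\ge c_*\eps n/\log(2/\eps)$, for a suitable $c_*>0$. By
Proposition~\ref{pr:id} and Lemma~\ref{lm:omega}, with probability at least
$1-2e^{-n}$,
\[
\vartheta_{k_0}(\bar I)\le N\kappa-c_1N/J,\qquad\omega\le C_0N/n .
\]
This event does not involve $A_0$. Assume that it occurs.

(i) Let $L$ attain $\vartheta_{k_0}(\bar I)$, and let $\mu$ attain $e(A_0)$. The
functional $\eps L+(1-\eps)\int(\cdot)\,d\mu$ belongs to
$\mathcal F_{k_0}(A)$. So, for $k\le k_0$,
\[
\vartheta_k(A)\le\vartheta_{k_0}(A)\le N\kappa-\eps c_1N/J+15N/n+\omega .
\]
On the other hand, $R\ge N\kappa-\omega$ on $K$, so
$\vartheta(A)\ge N\kappa-\omega$. Therefore
\[
\vartheta(A)-\vartheta_k(A)\ge(c_1/c_3-15-2C_0)N/n\ge N/n .
\]

(ii) The matrix $A$ is positive definite, so this follows from (i) and
Lemma~\ref{lm:stop}. The algorithm cannot stop by infeasibility either, because
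$A$ is separable.
\end{proof}

\begin{cor}\label{cor:main}
Let $p,q,\eps$ and $G$ be as in Theorem~\ref{thm:main}. Then:
\begin{itemize}
\item[(i)] For $A=\bar I$ and either vector $v$, the algorithm does not stop at
any order $k\le c_*n$, with probability at least $1-2e^{-n}$.
\item[(ii)] For the weighted vector, Theorem~\ref{thm:main} holds with no
condition on $e(A_0)$.
\item[(iii)] Let $p=q$, let $v$ be plain, and let $A_0$ be any separable matrix
of trace one. Let $U_1,U_2$ be Haar distributed orthogonal matrices, independent
of each other and of $G$. With probability at least $1-48/n-2e^{-n}$, the
algorithm applied to
\[
(U_1\otimes U_2)\big(\eps\bar I+(1-\eps)A_0\big)(U_1\otimes U_2)^T
\]
does not stop at any order $k\le c_*\eps n/\log(2/\eps)$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), take $\eps=1$ and any $A_0$ represented by a point at which
$\|v\|^2=\kappa$. For (ii), recall that the excess is zero.

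For (iii), let $\mu$ represent $A_0$. If $x$ is uniform on the unit sphere of
$\re^n$, then $\|x\|_4^4$ has mean $3/(n+2)$ and variance
\[
\frac{24(n-1)}{(n+2)^2(n+4)(n+6)}\le\frac{24}{n^3}.
\]
The variable $\int\|U_1x\|_4^4\,d\mu$ has the same mean. By Jensen's inequality,
its variance is no larger. So it exceeds $4/n$ with probability at most $24/n$.
The same is true of $\int\|U_2y\|_4^4\,d\mu$. After changes of sign, the image of
$\mu$ under $(U_1,U_2)$ represents the rotated $A_0$. Outside the two
exceptional events, \eqref{eq:plain} bounds the excess of that matrix by
$\frac{11}6\cdot\frac8n<\frac{15}n$. The rotation fixes $\bar I$, so
Theorem~\ref{thm:main} applies.
\end{proof}

\section{An example and remarks}\label{sc:ex}
\setcounter{equation}{0}

\subsection{An objective that stops at once}

\begin{example}\label{ex:good}
Let $A=\bar I$, and replace $R$ by the sum of squares
\[
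R_0:=\sum_i(x_i-x_i^2)^2+\sum_j(y_j-y_j^2)^2 .
\]
Then the algorithm stops at $k=3$, for all $p,q$.

To see this, note that the uniform measure on the pairs $(e_i,e_j)$ gives the
optimal value $0$. Let $L$ be any minimizer, and let $\mathcal K$ be the kernel
of $M_3(L)$. Then $x_i-x_i^2\in\mathcal K$, so $L(x_i^4)=L(x_i^3)=L(x_i^2)$. It
follows that
\[
\sum_{i\ne j}L(x_i^2x_j^2)=1-\sum_iL(x_i^4)=0,
\]
and hence $x_ix_j\in\mathcal K$ for $i\ne j$. The same holds for $y$.

If $f\in\mathcal K$ is quadratic, then $\sum_iL(x_i^2f^2)=L(f^2)=0$. So every
$x_if$ lies in $\mathcal K$, and likewise every $y_jf$. Each cubic monomial
contains two variables from the same group. Modulo $\mathcal K$, it therefore
has degree at most two. Thus $\rank M_2(L)=\rank M_3(L)$.
\end{example}

\subsection{Remarks}

Restarting with a fresh Gaussian matrix does not avoid the lower bound. By a
union bound, the conclusion of Theorem~\ref{thm:main} holds for $e^{n/2}$ draws
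of $G$ at once, with probability at least $1-2e^{-n/2}$. Nor does it help to
change the rank test. By part (i) of the theorem, the moments up to degree six
of a minimizer are not those of any measure on $K$.

The results have the following limits. The constants are very small and were
not optimized, so the bounds are asymptotic and are consistent with the
experiments in \cite{NZ}. We prove no upper bound on the stopping order. For the
plain vector, we do not know whether the condition on the excess can be removed.
Finally, we do not treat Algorithm~3.1 of \cite{NZ}, which tests positive maps.
A lower bound for it on random inputs would require a functional that also
satisfies the critical point equations exactly.

\end{document}
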